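# The Price of Luck in Q-Chunking

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunked critics back up values over $h$ steps at once, in order to reduce the bias that bootstrapping accumulates over a horizon $H$. Existing analyses describe particular backups. They leave open whether long chunks are necessary, and how much the best method can gain from them. We answer both questions for offline reinforcement learning with a critic class that contains the true value function. Suppose that the true temporal-difference error is at most $\sigma$ per step, and that the data covers the $h$-step chunks of an optimal policy with density ratio $C$. For sample sizes ranging from polynomial to exponential in $H/h$, the minimax error in estimating the optimal value is
$$\Theta\Big(\sigma H\min\big\{1,\sqrt{\log C/h}\big\}\Big).$$
Chunking therefore gains a factor of $\sqrt h$. Seeing every intermediate state gains nothing further, and learners given only shorter chunks do worse. The gain does not automatically reach the policy: even if an eighth of the trajectories are optimal and every state-action pair is covered, the minimax regret is $\Theta(\sigma H)$. Evaluating each candidate policy with its own chunked critic restores the full gain, for a closed-loop one-step policy and without open-loop consistency.

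## 1 Introduction

Value-based reinforcement learning (RL) checks each value prediction against a later prediction. A small inconsistency can pass every such check and still add up over a long task. This bootstrapping bias persists empirically on very large datasets, and longer backups reduce it (Park et al., 2025). Chunked critics obtain long backups by scoring several actions together (Li, Zhou and Levine, 2025).

Li, Park and Levine (2025) showed that these critics have a bias of their own. When the behavior policy reacts to the environment, its actions carry information about the noise, and the critic confuses luck with skill. They bound this effect under *open-loop consistency*, and ask whether executing a chunked policy in closed loop must cost an additional horizon factor. Their analysis concerns exact fixed points. In that setting one-step Q-learning has no bias, so the theory measures the cost of chunking but not its benefit.

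In this work we measure the benefit. We take a state space too large to tabulate, and a critic class that contains the true value function but need not be closed under backups. We then ask for the smallest error that *any* method can guarantee. The answer is governed by luck. Over $h$ steps, the temporal-difference (TD) errors of the true critic can fluctuate by about $\sigma\sqrt h$. We show that a wrong critic can hide a systematic error of this size in every chunk, and essentially no more.

Our contributions concern values and policies. For values, we prove matching bounds in the horizon, chunk length, noise level and coverage (Theorems 1 and 2). We deduce that long chunks are necessary, and that they give no protection against rare shocks (Corollaries 1 and 2). For policies, we show that covering the optimal behavior is not enough for any extraction method to inherit the gain (Theorem 3), and we give two conditions that restore it (Theorem 4). We also treat state-dependent chunk lengths (Proposition 1) and open-loop data (Theorem 5).

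## 2 Related Work

**Theory of chunked and multi-step backups.** Li, Park and Levine (2025) determine the worst-case bias of chunked Q-learning. Our notion of luck comes from their *stochastic shortcuts*, and our coverage condition is a quantitative counterpart of their assumption that the data contains optimal chunks. Later work combines chunked and one-step critics (Song et al., 2026), adapts the chunk length (Gireesh et al., 2026), and models error accumulation in multi-step TD (Xu et al., 2026). These works study specific updates. Our lower bounds apply to all learners.

**Offline RL under realizability.** One-step methods are consistent under coverage and Bellman completeness (Chen and Jiang, 2019), and Xi and Xie (2026) determine the optimal horizon dependence in that setting. Without completeness, a stronger form of coverage suffices (Xie and Jiang, 2021), but ordinary coverage does not (Foster et al., 2022). Jia et al. (2024) extend this hardness to policy evaluation from trajectories, with coverage polynomial in $H$. Liu et al. (2026) prove a related impossibility under partial coverage.

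The results of Foster et al. and Jia et al. are the closest to ours. They rule out learning to arbitrary accuracy, whereas we identify the accuracy that is attainable. We use their device of hiding a latent state in a random partition (Lemma 3). The resets in Theorem 5 are in the spirit of the trajectory reduction of Jia et al. To our knowledge, the matching rates and the value-policy separation are new.

**Residual and inequality losses.** Our estimators combine known ingredients:

- residual minimization (Baird, 1995) and its multi-step form (Nachum et al., 2017);
- penalized Bellman inequalities (Desai et al., 2012; He et al., 2017; Abraham et al., 2026);
- the telescoping argument of Xie and Jiang (2020);
- pessimism at the initial state (Xie et al., 2021).

Sampled residual losses are known to be biased under stochastic dynamics. With the right margin, we show that their bias is of the smallest possible order.

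## 3 Preliminaries

**Reinforcement learning.** We consider an undiscounted MDP with horizon $H$, a fixed initial state $s_0$, and rewards in $[-1,1]$. Each state determines the time step and the available actions. There are finitely many states, actions and reward values. The expected return of a policy $\pi$ is $J(\pi)$, the optimal return is $J^\star$, and the *regret* of $\pi$ is $J^\star-J(\pi)$. We use $V^\pi$, $V^\star$ and $Q^\star$ as usual.

**Chunks.** A *window* is a time interval $W=[i,j)$. Its *chunk* is $\tau_W=(s_i,a_i,r_i,\dots,s_j)$, with total reward $R_W$. The grid $\mathcal G$ cuts the episode into $\bar H=\lceil H/h\rceil$ consecutive windows of length at most $h$, where $1\le h\le H$.

**Function classes.** The learner may be given a class $\mathcal V$ of state-value functions, a class $\mathcal Q$ of action-value functions, and a class $\Pi$ of deterministic Markov policies. Each class has at most $M$ elements. All critics take values in $[-H,H]$ and vanish at time $H$. For $q\in\mathcal Q$, let $V_q(s)=\max_a q(s,a)$ and let $\pi_q$ be a fixed deterministic greedy policy.

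## 4 How much can chunking reduce bootstrapping bias?

We give the setting in Sections 4.1 and 4.2, study values in Sections 4.3 and 4.4, and turn to policies in Sections 4.5 and 4.6. The estimators appear in Section 5 and the proofs in Appendix A.

| Assumptions | Error on $J^\star$ | Regret |
|---|---|---|
| $Q^\star$ realizable; single steps of all policies and chunks of $\pi^\star$ covered | $\Theta(\sigma H/\sqrt h)$ | $\Theta(\sigma H)$ |
| In addition, either condition of Theorem 4 | $\Theta(\sigma H/\sqrt h)$ | $\Theta(\sigma H/\sqrt h)$ |
| In addition, shocks have frequency $\varepsilon$ | $\Theta(\sigma H\min\{\varepsilon,\sqrt{\varepsilon/h}\})$ | the same |
| $Q^\star$ realizable; uniformly random actions; states covered | – | $\Theta(\sigma H/\sqrt{\log n})$ |

**Table 1: Minimax rates.** Here $C$ is a large constant, $\Pi$ contains an optimal policy, and the sample size $n$ lies in the ranges given below.

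### 4.1 Assumptions and notations

**Assumption 1 (Trajectory data).** The data consists of $n$ independent trajectories, with law $P_{\mathcal D}$, obtained by running a behavior policy in the MDP. The behavior policy may depend on the history and on private randomness. It is unknown unless we say otherwise.

Throughout, $\sigma\in(0,1]$ and $C\ge2$. Upper bounds hold with probability at least $1-\delta$. We write
$$\Phi=\sigma H\min\big\{1,\sqrt{\log C/h}\big\},\qquad \iota=\log(2M^2/\delta),\qquad \zeta=CH^2\iota/n .$$
The term $\Phi$ is the bias and $\zeta$ is the sampling error. All implicit constants are absolute. The letter $c$ denotes a small positive absolute constant, which may change between occurrences.

### 4.2 Luck and chunk coverage

**Definition 1 (Luck).** The *luck* of a function $V$ at time $t$ is
$$\xi_t=r_t+V(s_{t+1})-\mathbb E\big[r_t+V(s_{t+1})\mid s_t,a_t\big].$$
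We say that $V$ has *$\sigma$-bounded luck* if $|\xi_t|\le\sigma$ almost surely, for every state and action.

The luck of $V^\star$ is the sampled TD error of $Q^\star$. Bounded luck allows very random transitions, provided that no single random event changes the outlook by more than $\sigma$.

**Definition 2 (Chunk coverage).** A policy $\pi$ is *$(h,C)$-covered* if $P^\pi(\tau_W)\le C\,P_{\mathcal D}(\tau_W)$ for every window of length at most $h$ and every chunk.

For $h=1$ this is the usual concentrability condition. If a fraction $1/C$ of the episodes is collected by $\pi$, it holds for every $h$.

### 4.3 The bias of chunked value learning

Coverage of the optimal behavior alone reduces the value bias.

**Theorem 1 (Value bias).** *Suppose that $V^\star\in\mathcal V$ has $\sigma$-bounded luck and that some optimal policy is $(h,C)$-covered. Then the estimator (1) satisfies*
$$|\hat J-J^\star|=O(\Phi+\zeta).$$

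The estimator uses only the endpoints and total reward of each chunk. Nevertheless, no method improves on it, even under much stronger assumptions.

**Theorem 2 (Worst-case bias).** *Let $C\ge64$ and $n\le c\exp(cH\min\{1,\log C/h\})$. There are classes $\mathcal V,\mathcal Q,\Pi$ of size at most $4$, and a family of instances, each with the following properties.*

1. *$Q^\star\in\mathcal Q$, and $\Pi=\{\pi_q:q\in\mathcal Q\}$. Every $V^\pi$ with $\pi\in\Pi$, including $V^\star$, lies in $\mathcal V$ and has $\sigma$-bounded luck.*
2. *The behavior policy is Markov and gives every available action probability at least $1/4$.*
3. *Every policy is $(h,C)$-covered.*

*Given $n$ complete trajectories, every estimator of $J^\star$ has expected error at least $c\Phi$ on some instance. Every learner has expected regret at least $c\Phi$ on some instance.*

The bounds match from $n=CH^2\iota/\Phi$ up to the limit in Theorem 2. For constant $\iota$ and $\log C\le h$, this range is nonempty once $H/h$ exceeds a constant multiple of $\log(2H/\sigma)$. Within it, more data does not change the order of the error. The lower bound allows the learner to fit models, behavior policies or critics outside the given classes. As in all such bounds, the state space grows with $n$.

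The construction has two candidate critics, $+G$ and $-G$. In each stretch of time, a visible coin selects one of them to have zero TD error. The accumulated TD error of the other looks like a fair random walk. In truth, a feature of the state that neither critic represents tilts the walk of the wrong critic. The behavior policy reacts to this feature in a way that cancels the tilt in the data. Thus closed-loop behavior confounds the data even when every state is observed.

### 4.4 Comparing to shorter backups

A learner that discards the links between transitions loses the gain.

**Corollary 1 (Long chunks are necessary).** *Let $n\le c\exp(cH/h)$. There is a family with property 1 of Theorem 2 in which every $\pi\in\Pi$ is $(H,8)$-covered. Any method given only $n$ independent chunks of length $h$ has worst-case expected error, and regret, at least $c\sigma H/\sqrt h$.*

On this family, complete trajectories give bias $O(\sigma\sqrt H)$, while independent transitions give $\Omega(\sigma H)$.

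The gain comes from cancellation among many random events. It disappears when a typical chunk contains none.

**Corollary 2 (Rare shocks).** *Fix $C=64$ and $\varepsilon\in(0,1]$. Strengthen bounded luck by also requiring $\mathbb E[|\xi_t|\mid s_t,a_t]\le\varepsilon\sigma$. Then Theorems 1, 2 and 4 hold with $\Phi$ replaced by*
$$\sigma H\min\{\varepsilon,\sqrt{\varepsilon/h}\}.$$
*The estimators use margin $u=0$, and the lower bound holds for $n\le c\exp(cH/\max\{h,1/\varepsilon\})$.*

Chunking therefore starts to help only when $h$ exceeds $1/\varepsilon$.

### 4.5 From chunked values to closed-loop policies

One might hope to extract a one-step policy that is as accurate as the chunked value estimate. This is impossible in general, whatever the extraction method.

**Theorem 3 (Worst-case policy extraction).** *Let $n\le ce^{cH}$. There is a class $\mathcal Q$ of size $4$, and a family of instances, each with the following properties.*

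1. *$Q^\star\in\mathcal Q$, it has a unique greedy action in every state, and $V^\star$ has $\sigma$-bounded luck.*
2. *The optimal policy is $(H,8)$-covered.*
3. *Every policy is $(1,256)$-covered.*

*Every learner has expected regret at least $c\sigma H$ on some instance, even if it may output a randomized history-dependent policy.*

Under these assumptions the value bias is $O(\sigma\sqrt H)$, so the gap between values and policies is at least of order $\sqrt H$. The difficulty is that the learner cannot tell *which* policy the long demonstrations cover. Either of two further conditions resolves it.

**Theorem 4 (Closed-loop policies with the full gain).**

*(a) Suppose that every $V^\pi$ with $\pi\in\Pi$ lies in $\mathcal V$ and has $\sigma$-bounded luck. Then the policy $\hat\pi$ in (2) satisfies $J(\pi)-J(\hat\pi)=O(\Phi+\zeta)$ for every $(h,C)$-covered $\pi\in\Pi$.*

*(b) Suppose that $Q^\star\in\mathcal Q$, that $V^\star$ has $\sigma$-bounded luck, and that every $\pi_q$ is $(h,C)$-covered. Then the critic $\hat q$ in (3) satisfies $J^\star-J(\pi_{\hat q})=O(\Phi+\zeta)$.*

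Both parts are tight by Theorem 2, and part (b) with $h=1$ shows that Theorem 3 is tight. Both policies react at every step, and neither pays an additional horizon factor for doing so. In part (a), only the comparator needs to be covered.

The chunk length can also vary with the state, without being known in advance.

**Proposition 1 (State-dependent chunks).** *In the setting of Theorem 4(a), let $\pi\in\Pi$. Suppose that each trajectory of $\pi$ can be cut into chunks satisfying $P^\pi(\tau_W)\le CP_{\mathcal D}(\tau_W)$. The cuts may depend on the whole trajectory. If the expected number of chunks is $k$, the all-windows version of (2) satisfies*
$$J(\pi)-J(\hat\pi)=O\big(\sigma\sqrt{kH\log(CH)}+H\zeta\big).$$

### 4.6 Open-loop data

Independent uniform actions are exactly open-loop consistent. They remove the confounding used in Theorem 2, but the bias then decays only logarithmically.

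**Theorem 5 (Open-loop data).** *Consider MDPs with two actions per state, where the behavior is known to choose uniformly at random. Suppose that $Q^\star\in\mathcal Q$, that $V^\star$ has $\sigma$-bounded luck, and that $P^{\pi_q}(s_t)\le64P_{\mathcal D}(s_t)$ for all $q$ and all states. For $4\le n\le e^{cH}/H$, some learner has regret*
$$O\big(\sigma H/\sqrt{\log n}+H^2\iota/\sqrt n\big).$$
*Every learner has worst-case expected regret at least $c\sigma H/\sqrt{\log(nH)}$, already for $|\mathcal Q|=2$.*

The bounds match when $n\ge(H\iota/\sigma)^3$. The optimal rate is attained with chunks of length about $\log n$.

## 5 Chunked critics with a luck margin

A realized chunk return can exceed the true value, but only through luck. We therefore allow a margin
$$u(\ell,C)=\sigma\min\{\ell,\sqrt{2\ell\log C}\},\qquad u=u(h,C),$$
and penalize only the excess. Let $\hat{\mathbb E}$ denote the average over the dataset, and let $\Delta^f_W=R_W+f(s_j)-f(s_i)$ for $W=[i,j)$.

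**Estimating the optimal value.** We look for the lowest critic that few chunks exceed by more than the margin:
$$\hat J=\min_{f\in\mathcal V}\Big\{f(s_0)+2C\,\hat{\mathbb E}\sum_{W\in\mathcal G}(\Delta^f_W-u)_+\Big\}.\tag{1}$$

**Choosing a policy.** Let $I^\pi_W$ indicate that $a_t=\pi(s_t)$ throughout $W$. Define
$$\hat J(\pi)=\min_{f\in\mathcal V}\Big\{f(s_0)+2C\,\hat{\mathbb E}\sum_{W\in\mathcal G}I_W^\pi(\Delta^f_W-u)_+\Big\},\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi).\tag{2}$$
The critic is evaluated only at chunk boundaries, while the policy acts at every step. The *all-windows version* sums over every window $W$, with margin $u_W=u(|W|,CH^2)$.

**Learning from action values alone.** Let $\Delta^q_W=\sum_{t\in W}\big(r_t+V_q(s_{t+1})-q(s_t,a_t)\big)$, and take
$$\hat q\in\arg\min_{q\in\mathcal Q}\ \hat{\mathbb E}\sum_{W\in\mathcal G}(|\Delta^q_W|-u)_+ .\tag{3}$$
The TD errors are summed before they are penalized, which lets luck cancel. None of (1)–(3) uses behavior probabilities.

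## 6 Discussion

Under realizability, part of the bootstrapping bias reflects information that is missing from the data. Long chunks supply some of that information, and reduce the bias by the square root of their length. A one-step policy can keep this gain, but an accurate estimate of the optimal value is not enough to ensure it.

Our results are worst-case and statistical. The estimators need bounds on $\sigma$ and $C$ and use global optimization. We do not claim that fitted TD updates attain these rates. The bias studied here also vanishes in deterministic environments, so the benefits of chunking there must have other sources, such as approximation or optimization error. Finding a practical update with the guarantee of Theorem 4 remains open.

## A Proofs of main results

### A.1 Utility lemmata

**Lemma 1 (Luck of a chunk).** *Let $V$ have $\sigma$-bounded luck, and let $\Lambda_W=\sum_{t\in W}\xi_t$ with $|W|\le\ell$. Under any policy,*
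$$\mathbb E\big(|\Lambda_W|-u(\ell,C)\big)_+\le3\sigma\sqrt\ell/C\le3u(\ell,C)/C .$$

*Proof.* If $u(\ell,C)=\sigma\ell$, the left side is zero. Otherwise, the $\xi_t$ are martingale differences, so Azuma's inequality gives
$$\Pr\big(|\Lambda_W|>u(\ell,C)+x\big)\le(2/C)e^{-x^2/(2\ell\sigma^2)}\qquad(x\ge0).$$
Integrate over $x$. The second inequality holds because $2\log C\ge1$. ∎

**Lemma 2 (Relative deviations).** *Take at most $M^2$ functions $Y$ of a trajectory, with values in $[0,B]$. With probability at least $1-\delta$, all of them satisfy*
$$\hat{\mathbb E}Y\le2\mathbb E_{\mathcal D}Y+B\iota/n,\qquad \mathbb E_{\mathcal D}Y\le2\hat{\mathbb E}Y+2B\iota/n .$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\mathbb Ee^{Y/B}\le e^{2\mathbb EY/B}$ and $\mathbb Ee^{-Y/B}\le e^{-\mathbb EY/(2B)}$. By independence and Markov's inequality, each claim fails with probability at most $e^{-\iota}$. Take a union bound. ∎

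For the lower bounds, we describe finitely many *worlds*, each consisting of an MDP and a behavior policy on a common latent state space. Each latent state has a *label*, which determines the time and the available actions. The given critics and policies depend only on labels.

We turn a world into actual instances as follows. For each label other than that of $s_0$, partition $\Gamma$ *names* into equal blocks, one for each latent state with that label. On entering a latent state, the process emits its label and a uniform name from its block. This pair is the observed state.

For each fixed choice of partitions, this is a fully observed MDP with the same values and luck. Given the current latent state, its name is uniform under every policy. Our coverage arguments either concern policies that ignore names, or use only state marginals and the behavior's action probabilities. They therefore carry over to these instances.

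**Lemma 3 (Names are uninformative).** *Choose the partitions independently and uniformly. Any learner, together with one test episode of its output policy, can be simulated by a learner and policy that see only labels, actions and rewards. The simulation is the same in every world, and its total variation error tends to zero as $\Gamma\to\infty$.*

*Proof.* Reveal the block of a name only when that name is emitted. Each label is visited at most $n+1$ times. If the smallest block has size $b$, some name repeats with probability at most $H(n+1)^2/b$, which tends to zero.

By symmetry, a name that is not a repeat is uniform among the unused names of its label, whatever the latent state. The unrevealed part of the partition then remains uniform. The simulator can therefore generate the names itself. ∎

It thus suffices to prove lower bounds against methods that see only labels, actions and rewards. The last lemma supplies the random walk in our constructions.

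**Lemma 4 (Tilted walks).** *Let $K\ge1$ be an integer, let $\varepsilon\in(0,1]$, and set $m=\lceil2K^2/\varepsilon\rceil$. Let $P_0$ be the law of a walk $X_0=0,\dots,X_m$ that moves by $\pm1$ with probability $\varepsilon/2$ each, stays put otherwise, and freezes at $\pm K$. For $|\theta|\le1/2$, define*
$$P_\theta=(1+\theta X_m/K)\,P_0 .$$

1. *$P_0(X_m=-K)\ge1/4$. If $\theta\le0$, then $\mathbb E_\theta X_m\le\theta K/2$.*
2. *$P_\theta$ is affine in $\theta$. It is the law of a Markov chain that moves with probability at most $\varepsilon$ per step.*
3. *Let $|\theta|\le1/6$ and $U_k^\theta(x)=\mathbb E_\theta[X_m\mid X_k=x]$. The increments of $U^\theta_k(X_k)$ are at most $4$ in absolute value. Under $P_\theta$, they have conditional mean zero and conditional mean absolute value at most $4\varepsilon$.*

*Proof.* The hitting time of $\pm K$ has mean $K^2/\varepsilon$, so $P_0(|X_m|=K)\ge1/2$. Part 1 follows from symmetry and $\mathbb E_\theta X_m=\theta\,\mathbb E_0X_m^2/K$.

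Since $X$ is a $P_0$-martingale, tilting multiplies the probability of a step $x\to y$ by $(K+\theta y)/(K+\theta x)$. The probability of staying is unchanged. This proves part 2.

For part 3, put $\varphi_k(x)=\mathbb E_0[X_m^2\mid X_k=x]$. Walks started at $x$ and $x+1$ and driven by the same steps remain ordered, with expected difference $1$. Hence $|\varphi_k(x+1)-\varphi_k(x)|\le2K$. We have
$$U_k^\theta(x)=\frac{Kx+\theta\varphi_k(x)}{K+\theta x}$$
and $|U_k^\theta|\le K$, so
$$|U_k^\theta(x+1)-U_k^\theta(x)|=\frac{|K+\theta(\varphi_k(x+1)-\varphi_k(x))-\theta U_k^\theta(x)|}{K+\theta(x+1)}\le\frac{1+3|\theta|}{1-|\theta|}\le2 .$$
Let $Y=U^\theta_{k+1}(X_{k+1})-U^\theta_{k+1}(X_k)$. Then $|Y|\le2$, and $Y=0$ unless the walk moves. The increment in question equals $Y-\mathbb E_\theta[Y\mid X_k]$, which proves the claims. ∎

### A.2 Proofs of Theorem 1, Theorem 4 and Proposition 1

Write $\ell_f$, $\ell_{f,\pi}$ and $\ell_q$ for the sums over windows in (1), (2) and (3). Each lies in $[0,3H^2]$. We work on the event of Lemma 2 for the relevant losses. Put
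$$A=C\bar H\max\ \mathbb E_{\mathcal D}(|\Lambda_W|-u)_+ ,$$
where the maximum is over $W\in\mathcal G$ and the value functions assumed to have bounded luck. Lemma 1 gives $A\le3u\bar H$, and $u\bar H=O(\Phi)$.

**Theorem 1.** We have
$$\Delta_W^{V^\star}=\Lambda_W+\sum_{t\in W}\big(Q^\star(s_t,a_t)-V^\star(s_t)\big)\le\Lambda_W .$$
Taking $f=V^\star$ in (1) therefore gives
$$\hat J\le J^\star+4A+6\zeta.\tag{4}$$
For any $f$, the residuals telescope along the covered optimal policy. Hence
$$J^\star-f(s_0)=\mathbb E_{\pi^\star}\sum_{W\in\mathcal G}\Delta_W^f\le u\bar H+C\,\mathbb E_{\mathcal D}\ell_f\le u\bar H+2C\,\hat{\mathbb E}\ell_f+6\zeta.\tag{5}$$
Thus $\hat J\ge J^\star-u\bar H-6\zeta$. ∎

**Theorem 4(a).** If $I_W^\pi=1$, then $\Delta^{V^\pi}_W$ equals the luck of $V^\pi$ over $W$. As in (4), every $\pi\in\Pi$ satisfies $\hat J(\pi)\le J(\pi)+4A+6\zeta$.

Under $\pi$ itself, every indicator $I_W^\pi$ equals one. As in (5), every covered $\pi$ satisfies $\hat J(\pi)\ge J(\pi)-u\bar H-6\zeta$. Since $\hat J(\hat\pi)\ge\hat J(\pi)$, we get $J(\pi)-J(\hat\pi)\le u\bar H+4A+12\zeta$. ∎

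**Theorem 4(b).** On any trajectory, $\sum_W\Delta_W^q\ge\sum_tr_t-V_q(s_0)$. Equality holds if the trajectory follows $\pi_q$. Both $\pi^\star=\pi_{Q^\star}$ and $\pi_{\hat q}$ are covered, so
$$J^\star-J(\pi_{\hat q})\le\mathbb E_{\pi^\star}\sum_W\Delta^{\hat q}_W-\mathbb E_{\pi_{\hat q}}\sum_W\Delta^{\hat q}_W\le2u\bar H+2C\,\mathbb E_{\mathcal D}\ell_{\hat q}.\tag{6}$$
We have $\hat{\mathbb E}\ell_{\hat q}\le\hat{\mathbb E}\ell_{Q^\star}$ and $\Delta_W^{Q^\star}=\Lambda_W$. Lemma 2 therefore gives $C\,\mathbb E_{\mathcal D}\ell_{\hat q}\le4A+12\zeta$. The regret is at most $2u\bar H+8A+24\zeta$. ∎

**Proposition 1.** There are at most $H^2$ windows, so the losses lie in $[0,3H^3]$. Lemma 1 with parameter $CH^2$ gives $C\,\mathbb E_{\mathcal D}\ell_{V^{\pi'},\pi'}\le3\sigma\sqrt H$ for every $\pi'\in\Pi$. Hence $\hat J(\pi')\le J(\pi')+O(\sigma\sqrt H+H\zeta)$.

For the comparator, telescope along the given cuts. Call a chunk *good* if it satisfies the ratio bound. Then
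$$J(\pi)-f(s_0)\le\mathbb E_\pi\sum_{W\text{ in the cut}}u_W+\sum_{\text{all }W}\mathbb E_\pi\big[\mathbf 1\{\tau_W\text{ good}\}(\Delta_W^f-u_W)_+\big].$$
By Cauchy–Schwarz and Jensen's inequality, the first term is at most $\sigma\sqrt{2kH\log(CH^2)}$. The second is at most $C\,\mathbb E_{\mathcal D}\ell_{f,\pi}$. Conclude as in Theorem 4(a). ∎

### A.3 Proof of Theorem 2

We give the construction for general $K$ and $\varepsilon$, with $m$ as in Lemma 4. Set
$$d=\sigma/8,\qquad N=\lfloor H/(8m)\rfloor,\qquad g_0=NdK/96 .$$
In each application, the stated range of $n$ is empty if $H<8m$ and $c$ is small. We may therefore assume $N\ge1$.

**Step 1. MDP description.** There are two worlds, $w\in\{+1,-1\}$. At $s_0$, the action *quit* leads to a chain with no rewards. The action *enter* leads to $N$ periods followed by a payout. Each period has three parts.

- *Decision (one step).* The label is the time and a level $g\ge0$, initially $g_0$. The latent state also contains a fresh uniform bit $z\in\{\text{up},\text{down}\}$. The agent chooses $a\in\{\text{go},\text{dodge}\}$. The transition draws an independent uniform sign $v$.
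- *Walk ($m$ steps).* The label is $(t,g,a,v,X_k)$, and $z$ remains latent. The walk has law $P_{\theta_a}$ if $v=-w$, and law $P_{2\theta_z-\theta_a}$ if $v=w$. Here
$$\theta_{\rm up}=\tfrac1{12},\qquad\theta_{\rm down}=-\tfrac14,\qquad\theta_{\rm go}=0,\qquad\theta_{\rm dodge}=-\tfrac16 .$$
All resulting tilts lie in $[-\frac12,\frac12]$.
- *Idle ($m$ steps).* The state records only the time and the new level $g+\kappa X_m\ge0$, where $\kappa=\min\{d,g/K\}$.

Only $s_0$ and the decision states offer a choice of action. During a walk, let
$$G_k=g+\kappa\,U_k^{\theta_a}(X_k),$$
so that $G_m$ is the new level. Step $k$ of the walk has reward
$$-v(G_{k+1}-G_k)-d\,\mathbf 1\{a=\text{dodge}\}.$$
Let $g_N$ be the level after $N$ periods. The payout spreads a total reward $wg_N$ evenly over the remaining steps. All other rewards are zero.

Walk rewards have magnitude at most $5d$. At least $H/2$ steps remain for the payout, and $g_N\le2NdK\le H/2$. Thus all rewards lie in $[-1,1]$.

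The behavior policy enters with probability $1/2$. It chooses *go* with probability $3/4$ when $z$ is up, and $1/4$ when $z$ is down.

**Step 2. Values and luck.** We claim that $V^\star=wg$ at decision and idle states of level $g$, and that at walk states
$$V^\star=wG_k-d(m-k)\mathbf 1\{a=\text{dodge}\}.$$
The claim agrees with the payout, so it suffices to check the Bellman equations.

On a walk step, the reward plus the change in the claimed value is $(w-v)(G_{k+1}-G_k)$. This is zero if $v=w$. If $v=-w$, the walk has law $P_{\theta_a}$. By Lemma 4, the quantity then has mean zero, magnitude at most $8d=\sigma$, and mean magnitude at most $\varepsilon\sigma$.

At a decision state, *go* has value $wg$, whereas *dodge* has value at most $wg+dK-dm<wg$. This proves the claim. Only walk steps have nonzero luck.

In particular, $Q^\star$ depends only on $w$, the label and the action, and $Q^\star(s_0,\text{enter})=wg_0$. Let $\mathcal Q$ contain these two functions. Their greedy policies always choose *go* and differ only at $s_0$. Let $\mathcal V$ contain the values of these two policies in the two worlds. These agree with the respective $V^\star$ away from $s_0$, so properties 1 and 2 hold.

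**Step 3. Coverage.** Fix $z$ and $a$, and average over $v$. Since $P_\theta$ is affine in $\theta$, the walk has law $P_{\theta_z}$, *whatever the action*. Averaging over $z$ gives $P_{-1/12}$. Consequently, conditional on entering, the levels form the same Markov chain under every policy.

Take a window of length at most $h$ in the entered branch. Extend it backward to the nearest decision state, to the start of the payout, or to $s_0$, whichever comes first. Under any policy, that starting state is at most twice as likely as in the data.

The extended window contains at most $2+h/(2m)$ decisions, each contributing a likelihood ratio of at most $4$. If the window starts at $s_0$, the factor $2$ comes from the first action instead. The quit branch has ratio at most $2$. After marginalizing,
$$\text{every policy is }(h,\ 32\cdot2^{h/m})\text{-covered}.\tag{7}$$

**Step 4. The worlds agree before the payout.** Under the behavior policy, $z$ is up with probability $3/4$ given *go*, and with probability $1/4$ given *dodge*. In both cases
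$$\mathbb E[\theta_z\mid a]=\theta_a .$$
So, given $a$ and $v=w$, the walk has tilt $2\theta_a-\theta_a=\theta_a$. This is also its tilt given $a$ and $v=-w$.

The bit $z$ is fresh in each period, and rewards before the payout are the same functions of the labels in both worlds. Labels, actions and rewards therefore have the same law in both worlds until the payout. If $g_N=0$, the payouts agree too.

**Step 5. The level is almost always absorbed at zero.** Let $\lambda=1/(48dK)$ and $\psi(g)=e^{\lambda g}\mathbf 1\{g>0\}$. By Step 3, the next level is $g'=g+\kappa X_m$ with $X\sim P_{-1/12}$.

If $g\ge dK$, put $y=\lambda(g'-g)=X_m/(48K)$. Then $y^2\le1/2304$, and Lemma 4 gives $\mathbb Ey\le-1/1152$. Using $e^y\le1+y+y^2$, we obtain
$$\mathbb E\psi(g')\le(1-1/2304)\,\psi(g).$$
If $0<g<dK$, then $g'=0$ whenever $X_m=-K$, which has probability at least $1/4$. Thus $\mathbb E\psi(g')\le\frac34e^{1/48}\psi(g)$, and the same inequality holds. The level zero is absorbing. Since $\lambda g_0=N/4608$,
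$$\Pr(g_N>0)\le e^{\lambda g_0-N/2304}=e^{-N/4608}.\tag{8}$$

**Step 6. Conclusion.** Suppose $n\le\frac14e^{N/4608}$. By Step 4 and (8), the datasets of labels, actions and rewards in the two worlds are within total variation $1/4$.

The optimal values are $g_0$ and $0$. Hence, in one of the worlds, an estimator errs by at least $g_0/2$ with probability at least $3/8$. Likewise, in one of the worlds, a learned policy takes the wrong first action with probability at least $3/8$. This costs at least $g_0$. By Lemma 3, the worst-case expected error and regret are both at least
$$cg_0\ge c\,\sigma HK/m.\tag{9}$$

Now take $\varepsilon=1$ and $K=\lceil\sqrt{h/b}\,\rceil$, where $b=\log_2(C/32)\ge\frac16\log_2C$. Then $m=2K^2\ge h/b$, so (7) gives property 3. Moreover, $N\ge cH\min\{1,\log C/h\}$, and (9) is at least $c\Phi$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Use the construction with $\varepsilon=1$ and $K=\lceil\sqrt h\rceil$, but change the behavior. It still enters with probability $1/2$, and it now flips an independent coin once per episode. With probability $1/4$, it always chooses *go*. Otherwise it chooses *go* with probability $2/3$ when $z$ is up, and never when $z$ is down. Both policies in $\Pi$ are then $(H,8)$-covered.

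By Step 3, each decision state is independent of this coin. Averaging over the coin gives the original action probabilities $3/4$ and $1/4$. Each single period therefore has the same law as before.

The idle stretches have length $m\ge h$ and record only the level. So every chunk of length $h$ also has the same law as before. The learner's data can thus be generated from $n$ trajectories of the original behavior, and (9) applies. ∎

**Corollary 2.** The inequalities (4)–(6), and the bounds derived from them in terms of $u$ and $A$, hold for any margin $u\ge0$. Since $\mathbb E\xi_t^2\le\varepsilon\sigma^2$, we have $\mathbb E|\Lambda_W|\le\sigma\min\{\varepsilon h,\sqrt{\varepsilon h}\}$. For $u=0$, this bounds $A$ by the claimed rate.

For the lower bound, use the given $\varepsilon$ and $K=\lceil\sqrt{\varepsilon h}\rceil$. Then $h\le m\le3K^2/\varepsilon\le12\max\{h,1/\varepsilon\}$. Step 2 verifies the stronger luck condition, and (7) gives $C\le64$. Finally, (9) is at least $c\sigma H\varepsilon/K$, which has the claimed order. ∎

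### A.5 Proof of Theorem 3

**Step 1. MDP description.** There are four worlds, indexed by signs $(y,w)$. Let $L=\lfloor H/2\rfloor$. Take the construction of Appendix A.3 with $K=\varepsilon=1$ and horizon $H-L-1$. Then $N\ge cH$ and $g_0\ge c\sigma H$.

Replace its initial state by a *fork* with actions $b\in\{+1,-1\}$. Action $b$ enters a separate copy of the construction in world $bw$. The fork has optimal value $g_0$, and the action $b=-w$ loses $2g_0$. Also add a *safe chain*, which pays $g_0$ evenly over the same number of steps.

At the new initial state, the agent chooses a door in $\{+1,-1\}$. Door $y$ pays a bonus $d$ with probability $2^{-L}$. Each door opens onto a corridor of $L$ steps, whose labels record only the time and the door.

The latent state in a corridor is *safe* or *exposed*. It starts safe behind door $y$, and uniform behind door $-y$. The action *stay* preserves it. The action *shuffle* costs $d$ and redraws it uniformly. At the end of the corridor, safe states enter the safe chain and exposed states enter the fork.

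All corridor states have optimal value $g_0$. Hence $Q^\star$ is determined by the world, label and action, and luck is $\sigma$-bounded. Greedy actions are unique, and the optimal policy takes door $y$ and then stays.

**Step 2. Data and coverage.** The behavior picks a door uniformly. It then becomes a *demonstrator*, which always stays, with the following probability:

- $1/4$ behind door $y$;
- $1/2$ behind door $-y$, if the state is safe;
- $0$ if the state is exposed.

Otherwise it acts uniformly in the corridor. It acts uniformly at the fork, and afterward as in Appendix A.3.

An eighth of the episodes are demonstrations behind door $y$, so the optimal policy is $(H,8)$-covered.

At the first corridor step, every reachable state-action pair has data probability at least $1/16$. At later steps, the probability is at least $\frac12\cdot\frac34\cdot\frac14\cdot\frac12=\frac3{64}$. The four factors account for the door, not demonstrating, shuffling into the given state, and the action.

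Similarly, the fork and the safe chain are each reached with probability at least $3/16$. By (7), all one-step ratios are at most $\frac{16}3\cdot32\sqrt2\le256$.

**Step 3. Regret.** Behind either door, a quarter of the episodes are demonstrations, and all of these end safe. Every other episode ends in a uniform latent state, unless it never shuffles.

Consider a reference law for labels, actions and rewards in which every non-demonstration ends uniformly, no bonus is paid, and the payout after the fork is zero. By Step 4 of Appendix A.3, this law does not depend on $(y,w)$. In each world, the dataset is within total variation
$$n\big(2^{1-L}+e^{-N/4608}\big)\le1/16$$
of a reference dataset.

Draw $(y,w)$ uniformly, and give a reference dataset to a learner that sees no names. Its policy takes door $-y$ with probability $1/2$. Corridor observations reveal nothing about the latent state, so it then reaches the fork with probability $1/2$. Nothing it has seen depends on $w$, so it chooses $b=-w$ with probability $1/2$.

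With the true dataset, it therefore loses at least $2g_0$ with probability at least $1/8-1/16$. Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Take $h=\lfloor\frac12\log_2n\rfloor$ and $C=64$. Let $\hat q$ minimize $\max_{\pi\in\{\pi_{q'}:q'\in\mathcal Q\}}\hat{\mathbb E}\ell_{q,\pi}$, where
$$\ell_{q,\pi}=\sum_{W\in\mathcal G}2^{|W|}I_W^\pi(|\Delta_W^q|-u)_+\le3H^2\sqrt n .$$
The weight $2^{|W|}I^\pi_W$ turns the data law of a chunk into its law under the policy that acts uniformly before $W$ and follows $\pi$ during $W$. Lemma 1 thus gives $C\,\mathbb E_{\mathcal D}\ell_{Q^\star,\pi}\le3u\bar H$. State coverage gives
$$\mathbb E_\pi\sum_W(|\Delta_W^q|-u)_+\le C\,\mathbb E_{\mathcal D}\ell_{q,\pi}.$$
The first inequality of (6) and Lemma 2 now bound the regret by $O(u\bar H+H^2\iota/\sqrt n)$, as claimed.

**Lower bound, Step 1. MDP description.** Let $L=\lceil\log_2(4nH)\rceil$, $K=\lceil\sqrt L\rceil$, $\varepsilon=1$, $m=2K^2$ and $d=\sigma/8$. There are again two worlds $w=\pm1$, and $s_0$ offers *quit* and *enter*. Quitting leads to a chain with one state per step and value zero. Every other state offers *go* and *reset*. Reset always costs $d$, and it has a further effect only in the mixing phases below.

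Period $j$ has a baseline $b_j=(N-j)dK$. It starts with a visible excess $e\in[0,2dK]$, initially zero, and a latent mode set to *forced*. It has three phases.

- *Mixing ($L$ steps).* Each reset redraws the mode, as *forced* with probability $1/8$ and *free* otherwise. If $e>0$, it also sets a visible flag.
- *Settlement ($2K$ steps).* The total reward is $-e$ if the flag is set and $we$ otherwise, spread evenly. The excess and flag are then erased.
- *Walk ($m+1$ steps).* A sign $v$ is drawn, and then a path $X$ is generated step by step. The label records $v$ and the path so far. The rewards are $-vd(X_{k+1}-X_k)$. The next period has excess $d(X_m+K)$.

In forced mode, $v=w$ and $X\sim P_0(\cdot\mid X_m=-K)$. In free mode, choose the law of $(v,X)$ so that the $(\frac18,\frac78)$ mixture of the two modes is $\mathrm{Unif}\{\pm1\}\otimes P_0$. This is possible because $\frac18P_0(\cdot\mid X_m=-K)\le\frac12P_0$, by Lemma 4. Given $v=-w$, the walk has law $P_0$. At unreachable latent states, use the transitions of $P_0$.

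After $N$ periods there is one final mixing phase and settlement, with $b_N=0$, followed by a chain of value zero. Each period has length $O(L)$, and $nH\le e^{cH}$. We can therefore take $N\ge cH/L$.

**Step 2. Values and coverage.** During mixing, the optimal value is $wb_j-e$ if the flag is set and $w(b_j+e)$ otherwise. During a walk it is $w(b_j+dX_k)$.

To check this, note that $b_j+dX_m=b_{j+1}+d(X_m+K)$. On a walk step under *go*, the TD error is $(w-v)d(X_{k+1}-X_k)$, which has mean zero and magnitude at most $\sigma$. Reset is strictly suboptimal because $-d-e<we$. Thus $Q^\star$ depends only on $w$, the label and the action, and entering has value $wb_0$.

The greedy policy that enters is always in forced mode with zero excess. In the data, entering has probability $1/2$. Given entry, each period has zero excess with probability at least $1/4$. Given that, the mode at any time in the period is forced with probability at least $1/8$. On these events, the state has the same law as under the greedy policy. The state ratio is therefore at most $64$. For the policy that quits, it is at most $2$.

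**Step 3. Regret.** Condition on the action sequence, which the behavior draws independently of the environment. If every mixing phase contains a reset, the pairs $(v,X)$ are independent with law $\mathrm{Unif}\{\pm1\}\otimes P_0$, and every settlement pays $-e$. Labels and rewards then have the same law in both worlds.

The datasets are therefore within total variation $nH2^{-L}\le1/4$. As in Step 6 of Appendix A.3, the worst-case expected regret is at least $cb_0\ge c\sigma H/\sqrt{\log(nH)}$. ∎
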